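# Channel Capacity Determines the Size of a Universal Critic in Continuous Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral critics for continuous networked systems approximate the local Gaussian transition by a low-rank signed kernel, so that one feature map serves every continuation value. We ask how many features this purpose requires, and whether approximating the transition is an efficient way to achieve it. For every bounded drift, we determine the smallest universal critic up to a slack in accuracy and a factor nearly linear in the local dimension. For a neighborhood of $D$ agents, its worst-case size is $\exp(D\mathsf C+\sqrt{D\mathsf V}\,\Phi^{-1}(1-\epsilon)+o(\sqrt D))$, where $\mathsf C$ and $\mathsf V$ are the capacity and dispersion of one agent's drift-to-state channel. Explicit random features attain this size. At every signal-to-noise ratio $\beta$, the exponent is less than half that of the existing random Fourier guarantee. We then show that, for small $\beta$, no transition approximation attains it. As $\beta\to0$, the optimal exponent for signed factorizations is $(1+o(1))\,\mathsf C\log(1/\mathsf C)$. When the total signal in the neighborhood is fixed, $O(D)$ critic features suffice, whereas the optimal transition rank is $D^{k+o(1)}$, with an exactly identified integer $k$ that diverges as the accuracy improves.

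## I. Introduction

In networked multi-agent reinforcement learning (MARL), each agent evaluates a policy from information in a prescribed neighborhood. Spatial decay justifies discarding the rest of the network [2]. With continuous states and actions, the remaining local function must still be represented by finitely many features. Their number sets the memory, arithmetic, and communication cost of the critic.

Wang, Dai, Yu, and Ren [1] obtain such features from a signed approximation of the local Gaussian transition in the $L^1$ norm. Their sufficient feature count is exponential in the neighborhood size. Their temporal-difference (TD) critic, however, never uses the approximate transition. Its population error depends only on the span of the features. We study what is lost between these two steps by computing the best possible feature count for each.

### A. Related Work

*Spectral representations in networked control.* Spectral dynamic embeddings [3] apply random Fourier features [5] to nonlinear systems with Gaussian noise. Ren et al. [4] localized the construction, and [1] proved an integrated error bound uniform over all inputs. These are upper bounds for particular features. Ming and Yu [6] establish spectral convergence of random features on domains of fixed dimension. Our question concerns growing dimension and arbitrary features.

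*Linear models and Bellman closure.* An $L^1$ transition approximation is the transition requirement of a misspecified linear Markov decision process [7]. Closure of a linear class under its own backups is known to be weaker [8]. We require approximation of the backups of *all* bounded functions, the strongest form of approximate Bellman linearity in [9]. At zero error this is equivalent to a factorization of the transition.

The closest predecessor of our upper bound is the random embedding of Amortila et al. [10]. Its dimension is proportional to pushforward coverability and to the log-cardinality of a test class, and its error is averaged over inputs. Our bound is uniform over inputs and over all bounded tests, and it has a converse. Agarwal et al. [11] separate low-rank from latent-variable models by a combinatorial example.

*Channel simulation and common information.* Smith [12] studied the amplitude-constrained Gaussian channel. Capacity governs channel simulation with shared randomness [13], and Cao et al. [14] obtain one-shot and second-order refinements through smooth max-information. Our evaluation of that quantity follows their approach and that of [15]. Approximate nonnegative rank is governed by Wyner's common information [16], [17]. Our nonnegative lower bound is included for comparison and resembles the sampling separation in [18]. We know of no earlier sharp result for the corresponding signed rank.

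*Widths and polynomial approximation.* Gaps between best and linear approximation are classical in the theory of widths, following Kashin [19]. Our upper bound uses the empirical method as in [20], [21]. Our rank lower bound uses dual polynomials, as in communication and statistical-query complexity [22], [23]. To obtain the sharp constant, we combine them with Lewis's change of density [24] and a hypercube version of the localization of weighted polynomials [25].

### B. Contributions

The results proceed in three steps.

1. *From the local transition to the critic dimension.* For every drift, the mass of an approximate upper envelope of the transition densities determines the smallest universal critic (Theorem 1).
2. *From the critic dimension to channel capacity.* We compute the worst-case dimension to second order at every signal-to-noise ratio (Theorem 2). The resulting features give the population guarantee of [1] with less than half its exponent (Corollary 1).
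3. *From polynomial degree to transition rank.* We determine the optimal signed rank in two weak-signal regimes (Theorem 3). Consequently, a critic can be exponentially accurate at a dimension where every transition approximation has asymptotically trivial error (Corollary 2).

*Scope.* The lower bounds concern features that serve every bounded continuation value, as those of [1] do. A critic tailored to one reward may be smaller. We treat representation and population error, and do not verify the excitation premise used for finite-sample estimation in [1]. The signed-rank exponent is determined only asymptotically for weak signals.

**Table I.** Feature counts at fixed accuracy. The middle column gives $D^{-1}\log m$ for large $D$.

| Representation | Exponent as $\beta\to0$ | Count when $\beta=A^2/D$ |
|---|---|---|
| Sufficient count in [1] | $\Omega(\sqrt\beta)$ | $e^{\Omega(\sqrt D)}$ |
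| Best nonnegative factorization | $\Omega(\sqrt\beta)$ | $e^{\Omega(\sqrt D)}$ for large $A$ |
| Best signed factorization | $\sim\frac\beta2\log\frac1\beta$ | $D^{k+o(1)}$ |
| **Best universal critic** | $\mathsf C\sim\frac\beta2$ | $O(D)$ |

Section II defines the three dimensions. Section III treats critics, Section IV treats transition factorizations, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\circ$ is the coordinatewise product. The standard normal density and distribution function are $\varphi$ and $\Phi$. Norms on $\{\pm1\}^D$ use the uniform law, and $\chi_S(\xi)=\prod_{j\in S}\xi_j$. A real function $f$ of degree at most $k$ on this cube satisfies [26, Thms. 9.21 and 9.22]

$$\|f\|_p\le(p-1)^{k/2}\|f\|_2\quad(p\ge2),\qquad \|f\|_2\le e^k\|f\|_1. \tag{1}$$

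### B. Networked model and problem statement

As in [1], agent $j$ has a state in $\mathbb R^{d_S}$ and evolves by

$$\mathbf s_j'=f_j(\mathbf s_{\mathcal N_j},\mathbf a_{\mathcal N_j})+\boldsymbol\varepsilon_j,\qquad |f_j|\le B_f.$$

Here $\mathcal N_j$ is its one-hop neighborhood, the drift is known, and the noises are independent $\mathcal N(0,\sigma^2I)$ vectors.

Fix an agent $i$ and its $\kappa$-hop neighborhood $\mathcal I$, and put

$$D=|\mathcal I|,\qquad d=Dd_S,\qquad \beta=B_f^2/\sigma^2,\qquad A=\sqrt{D\beta}.$$

The normalized drift $x=(f_j/\sigma)_{j\in\mathcal I}$ is a function of the $(\kappa+1)$-hop states and actions. Its range $\mathcal X$ lies in $B^D$, where $B\subset\mathbb R^{d_S}$ is the closed ball of radius $\sqrt\beta$. The normalized successor $y=\mathbf s'_{\mathcal I}/\sigma$ has density $P_x$, that of $\mathcal N(x,I_d)$. Write $Ph(x)=\int hP_x$.

**Definition 1 (Three dimensions).** Let $\epsilon\in(0,1)$.

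(a) The *critic dimension* $m_{\rm val}(\epsilon)$ is the least $m$ for which some $\phi:\mathcal X\to\mathbb R^m$ has the following property. For every measurable $h$ with $|h|\le1$, there is $u\in\mathbb R^m$ such that

$$\sup_{x\in\mathcal X}|Ph(x)-\langle\phi(x),u\rangle|\le\epsilon. \tag{2}$$

(b) The *spectral dimension* $m_{\rm spec}(\epsilon)$ is the least $m$ for which some $\phi:\mathcal X\to\mathbb R^m$ and $\mu\in L^1(\mathbb R^d;\mathbb R^m)$ satisfy

$$\sup_{x\in\mathcal X}\|P_x-\langle\phi(x),\mu\rangle\|_1\le\epsilon. \tag{3}$$

(c) The *latent dimension* $m_{\rm lat}(\epsilon)$ is defined by (3) with $\phi$ and $\mu$ nonnegative.

The choice $u=\int h\mu$ shows that $m_{\rm val}\le m_{\rm spec}\le m_{\rm lat}$. This choice is linear in $h$, whereas (2) allows any dependence on $h$.

Theorem 1 of [1] establishes (3) under a condition that requires

$$m\ge\tilde g_\alpha^2\ge\alpha^{-2d}\exp\Bigl(\frac{\alpha^2D\beta}{1-\alpha^2}\Bigr),$$

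where $\alpha\in(0,1)$ is a free splitting parameter. Set $v=\alpha^2/(1-\alpha^2)$. Using $z\ge\log(1+z)$, that count satisfies

$$\frac{\log m}{D}\ge d_S\log\Bigl(1+\frac1v\Bigr)+\beta v\ge 2d_S\log\bigl(1+\sqrt{\beta/d_S}\bigr). \tag{4}$$

### C. Assumptions

Each of the following conditions is used only where it is named.

**Assumption F (Full drift range).** $\mathcal X=B^D$.

This is the worst case for all three dimensions. It holds, for example, when $f_j=\mathbf a_j$ and each action set is the ball of radius $B_f$.

**Assumption V (Value decay).** The discount is $\gamma\in(0,1)$, and the one-hop reward satisfies $|r_i|\le\bar r$. For every policy $\pi$ in the class, the local value $V_i^\pi$ changes by at most $\tilde c\rho^{\kappa+1}$ when states outside $\mathcal I$ change.

Assumption V follows from the decay premise of [1] by its Lemma 2.

## III. Universal Critics and Channel Capacity

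### A. Envelopes and landmark features

An integrable $w\ge0$ is an *$\epsilon$-envelope* if $\int(P_x-w)_+\le\epsilon$ for every $x\in\mathcal X$. Let $K(\epsilon)$ be the infimum of the masses $\int w$ of such envelopes. Then $K(0)$ is the pushforward coverability coefficient [10], and $\log K(\epsilon)$ is a form of smooth max-information [14].

**Definition 2 (Landmark features).** Fix an envelope $w$ of mass $K$ and $\eta\in(0,1)$. Choose an $\eta/2$-net of $\mathcal X$ with $N\le(1+4A/\eta)^d$ points, and let $\bar x$ be a nearest net point to $x$. Draw $y_1,\dots,y_m$ independently from $w/K$ and set

$$\phi_\ell(x)=\min\{1,\;P_{\bar x}(y_\ell)/w(y_\ell)\}.$$

These are clipped Gaussian radial functions of the drift, centered at random successor states.

**Theorem 1 (Critic dimension for an arbitrary drift).**

(a) *Let $w$ be an $\epsilon_0$-envelope of mass $K$, let $\delta\in(0,1)$, and suppose that*

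$$m\ge\frac{256K}{\eta^2}\Bigl[d\log\Bigl(1+\frac{4A}\eta\Bigr)+\log\frac2\delta\Bigr]. \tag{5}$$

*With probability at least $1-\delta$, the landmark features satisfy (2) with error $\epsilon_0+\eta$ simultaneously for all $|h|\le1$. The weights can be chosen in $[-K/m,K/m]^m$.*

(b) *If $\eta>0$ and $\epsilon+\eta<1$, then $m_{\rm val}(\epsilon)\ge\eta^2K(\epsilon+\eta)/4$.*

The proof is in Appendix A. Minimax duality replaces the class of all bounded functions by mixtures over the net. No complexity measure of the continuation values therefore appears in (5).

### B. The capacity law

For a law $\lambda$ on $B$, let $X\sim\lambda$ and $Y=X+Z$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^{d_S}$. Let $q_\lambda$ be the density of $Y$. Using $P_x$ also for one agent's transition, put $\imath_\lambda(x,y)=\log(P_x(y)/q_\lambda(y))$. The capacity and dispersion are

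$$\mathsf C=\max_\lambda\mathbb E\,\imath_\lambda(X,Y),\qquad \mathsf V=\operatorname{Var}\imath_{\lambda_*}(X,Y),$$

where the variance is taken under the unique maximizer $\lambda_*$. Write $q_*=q_{\lambda_*}$. The standard Gaussian estimates are

$$\mathsf C\le\frac{d_S}2\log\Bigl(1+\frac\beta{d_S}\Bigr)\le\frac\beta2,\qquad \mathsf C\sim\frac\beta2\quad(\beta\to0). \tag{6}$$

**Theorem 2 (Capacity law).**

(a) *For every drift and every $D$, an $\epsilon$-envelope is*

$$w=\exp\Bigl(D\mathsf C+\sqrt{8D\beta\log(1/\epsilon)}\Bigr)\,q_*^{\otimes D}.$$

(b) *Under Assumption F, for fixed $\beta>0$, $d_S$, and $\epsilon\in(0,1)$,*

$$\log m_{\rm val}(\epsilon)=D\mathsf C+\sqrt{D\mathsf V}\,\Phi^{-1}(1-\epsilon)+o(\sqrt D).$$

Appendix B gives the proof. By (6), the right side of (4) exceeds $2\mathsf C$. Thus, at every fixed $\beta$ and for large $D$, the optimal count is below the square root of the count in [1], for any splitting parameter.

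### C. Consequence for the local critic

**Corollary 1 (Population TD error).** *Under Assumption V, use the envelope of Theorem 2(a) at level $\epsilon/2$, take $\eta=\epsilon/2$, and let*

$$m\ge\frac{1024}{\epsilon^2}\,e^{D\mathsf C+\sqrt{8D\beta\log(2/\epsilon)}}\Bigl[d\log\Bigl(1+\frac{8A}\epsilon\Bigr)+\log\frac2\delta\Bigr].$$

*With probability at least $1-\delta$, for every policy in the class, the local action value $Q_i^\pi$ is within*

$$B_\kappa:=\gamma\tilde c\rho^{\kappa+1}+\frac{\gamma\bar r\epsilon}{1-\gamma}$$

*of $\operatorname{span}\{r_i,\phi_1,\dots,\phi_m\}$ in supremum norm. The TD fixed point $Q^{\rm TD}$ in this span, under the discounted occupancy $\nu^\pi$, satisfies*

$$\|Q_i^\pi-Q^{\rm TD}\|_{L^2(\nu^\pi)}^2\le B_\kappa^2/(1-\gamma).$$

*Proof.* We follow the reduction in [1]. Freezing the states outside $\mathcal I$ turns $V_i^\pi$ into a function $h(y)$ with $|h|\le\bar r/(1-\gamma)$. Assumption V gives $|Q_i^\pi-r_i-\gamma Ph|\le\gamma\tilde c\rho^{\kappa+1}$. Theorem 1(a) now proves the first claim.

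The discounted successor operator has norm at most $\sqrt\gamma$ on $L^2(\nu^\pi)$ [1, Lemma 4(a)]. Hence the projected Bellman equation has a unique solution. By orthogonality, its error $e$ satisfies $\|e\|^2\le B_\kappa^2+\gamma\|e\|^2$. ∎

**Remark 1 (Realization by action values).** Take a star with center $i$, drifts $f_j=\mathbf a_j$, reward $r_i=h(\mathbf s/\sigma)$, and a state-independent policy. Then $Q_i^\pi=r_i+\gamma Ph(\mathbf a/\sigma)+\text{const}$. Suppose that $m$ reward-independent features, together with $r_i$, approximate all these functions within $\gamma\epsilon$. Freezing $\mathbf s$ gives $m+1\ge m_{\rm val}(\epsilon)$. The converse therefore applies to actual action-value functions.

## IV. The Cost of Approximating the Transition

### A. Signed factorizations

The spectral dimension is governed by the one-dimensional errors

$$\mathcal E_k(A)=\sup_{0\le r\le A}\;\min_{\deg g\le k}\int|\varphi(z-r)-g(z)\varphi(z)|\,dz.$$

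For $A>0$ they are positive, because $e^{rz}$ is not a polynomial. They decrease to zero by (10) below.

**Theorem 3 (Spectral dimension).** *Let Assumption F hold and fix $d_S$.*

(a) *For fixed $\beta$ and $\epsilon\in(0,1)$, both the lower and the upper limit of $D^{-1}\log m_{\rm spec}(\epsilon)$ as $D\to\infty$ are*

$$(1+o(1))\,\frac\beta2\log\frac1\beta.$$

*Here $o(1)\to0$ as $\beta\to0$, uniformly in $\epsilon$.*

(b) *Let $\beta=A^2/D$ with $A>0$ fixed. If $k\ge1$ and $\mathcal E_k(A)<\epsilon<\mathcal E_{k-1}(A)$, then*

$$m_{\rm spec}(\epsilon)=D^{k+o(1)}.$$

The upper bounds use a Gaussian density multiplied by polynomials. The lower bounds show that no other subspace improves the leading exponent. An $L^1$ approximant can be very large on a small set, so singular values alone do not give such a bound. Appendix C handles this difficulty, and Appendix D completes the proof.

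In the regime of part (b), Theorems 1 and 2(a) give $m_{\rm val}(\epsilon)=O(D)$ for every fixed $\epsilon$. At fixed small $\beta$, the gap is exponential.

**Corollary 2 (Accurate critics without accurate transitions).** *Under Assumption F, fix a sufficiently small $\beta>0$ and put $m=\lceil e^{\beta D}\rceil$. For some $c>0$ and all large $D$, there are $m$ features satisfying (2) with error $e^{-cD}$. The infimal error in (3) at rank $m$ tends to $1$, the error of the zero approximant.*

*Proof.* By (5), (6), and Theorem 2(a),

$$\log m_{\rm val}(e^{-cD})\le D\bigl(\beta/2+\sqrt{8\beta c}+2c\bigr)+O(\log D).$$

This is below $\beta D$ for small $c$ and large $D$. For small $\beta$, the lower limit in Theorem 3(a) exceeds $\beta$ for every $\epsilon<1$. ∎

### B. Nonnegative factorizations

The approximant in [1] is allowed to be signed. Requiring nonnegative factors increases the cost further.

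**Proposition 1 (Latent dimension).** *Under Assumption F, for each $\epsilon\in(0,1)$ there is $c>0$ such that $\log m_{\rm lat}(\epsilon)\ge cD\sqrt\beta$ whenever $\beta\le1$ and $D\beta\ge1/c$.*

The proof is in Appendix E.

## V. Conclusion

Each agent in the neighborhood multiplies the worst-case size of a universal critic by $e^{\mathsf C}$, and clipped radial features attain this rate. For weak signals, approximating the transition multiplies the exponent by $\log(1/\mathsf C)$, whatever factors are used. The exact signed-rank exponent at a fixed signal-to-noise ratio remains open.

## Appendix A: Proof of Theorem 1 (critic dimension)

*Step 1 (duality).* For a net point $x$, put $k_x(y)=K\min\{1,P_x(y)/w(y)\}$. Under $y\sim w/K$,

$$0\le k_x\le K,\qquad \mathbb Ek_x^2\le K,\qquad \mathbb E[k_xh]=\int\min\{P_x,w\}\,h.$$

For $c\in\mathbb R^N$, write $k_c=\sum_xc_xk_x$, and define

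$$\Delta=\sup_{\|c\|_1\le1}\Bigl|\mathbb E|k_c|-\frac1m\sum_\ell|k_c(y_\ell)|\Bigr|.$$

For every $|h|\le1$, the finite-dimensional minimax theorem gives

$$\min_{v\in[-1,1]^m}\max_x\Bigl|\mathbb E[k_xh]-\frac1m\sum_\ell v_\ell k_x(y_\ell)\Bigr|
=\max_{\|c\|_1\le1}\Bigl(\mathbb E[k_ch]-\frac1m\sum_\ell|k_c(y_\ell)|\Bigr)\le\Delta.$$

Clipping costs at most $\epsilon_0$. Rounding costs at most $\eta/2$, since $\|P_x-P_{\bar x}\|_1\le|x-\bar x|$. Thus $u=Kv/m$ has error at most $\epsilon_0+\eta/2+\Delta$.

*Step 2 (concentration).* Let $\tau_\ell$ be independent uniform signs. Apply symmetrization and then the contraction inequality [27, Thm. 4.12] to the map $z\mapsto|z|$. Each costs a factor of two inside an increasing convex function. For $0<4tK\le1$, we obtain

$$\mathbb Ee^{tm\Delta}\le\mathbb E\exp\Bigl(4t\max_x\Bigl|\sum_\ell\tau_\ell k_x(y_\ell)\Bigr|\Bigr)\le2N\max_x\bigl(\mathbb E\cosh(4tk_x)\bigr)^m\le2Ne^{16t^2Km}.$$

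The last step uses $\cosh z\le1+z^2$ on $[-1,1]$. Taking $t=\eta/(64K)$ gives

$$\mathbb P(\Delta>\eta/2)\le2Ne^{-m\eta^2/(256K)}\le\delta.$$

This proves (a).

*Step 3 (greedy packing).* Put $M=\lceil K(\epsilon+\eta)\rceil$ and $w_0=0$. Given $x_1,\dots,x_j$ with $j<M$, the function $w_j=\max_{l\le j}P_{x_l}$ has mass at most $j<K(\epsilon+\eta)$. It is therefore not an $(\epsilon+\eta)$-envelope, and some $x_{j+1}$ has $\int(P_{x_{j+1}}-w_j)_+>\epsilon+\eta$. Hence $\int w_M\ge M(\epsilon+\eta)$.

*Step 4 (dimension).* Partition $\mathbb R^d$ into sets $S_j$ on which $P_{x_j}=w_M$. For uniform signs $\tau\in\{\pm1\}^M$, put $h_\tau=\sum_j\tau_j\mathbf 1_{S_j}$.

Suppose that $m$ features satisfy (2). Let $v_\tau\in\mathbb R^M$ list the values of an approximant to $Ph_\tau$ at the points $x_j$. Then $|v_\tau|\le2\sqrt M$. All these vectors lie in one subspace of dimension at most $m$, with orthogonal projection $\Pi$. Since $\mathbb E|\Pi\tau|^2\le m$,

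$$M(\epsilon+\eta)\le\int w_M=\mathbb E\sum_j\tau_jPh_\tau(x_j)\le M\epsilon+\mathbb E\langle\Pi\tau,v_\tau\rangle\le M\epsilon+2\sqrt{mM}.$$

This proves (b). ∎

## Appendix B: Proof of Theorem 2 (capacity law)

*Step 0 (one agent).* We have

$$\imath_\lambda(x,x+z)=-\log\int e^{\langle x'-x,z\rangle-|x'-x|^2/2}\,\lambda(dx').$$

This function is $2\sqrt\beta$-Lipschitz in $z$ and is bounded in modulus by $2\sqrt\beta|z|+2\beta$. It is jointly continuous in $(\lambda,x)$ for the weak topology. Its Gaussian mean $e_\lambda(x)$ and variance $v_\lambda(x)$ are therefore jointly continuous, and its third moments are uniformly bounded.

The mutual information $\int e_\lambda\,d\lambda$ attains its maximum by compactness. The maximizer is unique, because entropy is strictly concave in $q_\lambda$ and Gaussian convolution is injective. The first-order optimality condition is $e_{\lambda_*}\le\mathsf C$ on $B$, with equality $\lambda_*$-almost everywhere. Thus $\mathsf V=\int v_{\lambda_*}\,d\lambda_*$. This is positive, since $v_{\lambda_*}(x)=0$ would force $q_*=P_x$ and $\mathsf C=0$.

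*Step 1 (nonasymptotic envelope).* Under $y\sim P_x$ with $x\in B^D$, the variable $\log(P_x/q_*^{\otimes D})(y)$ has mean at most $D\mathsf C$ and is $2\sqrt{D\beta}$-Lipschitz in $y$. By Gaussian concentration, it exceeds $D\mathsf C+t$ with probability at most $e^{-t^2/(8D\beta)}$. Since $\int(P_x-w)_+\le\int_{\{P_x>w\}}P_x$, part (a) follows.

*Step 2 (second-order upper bound).* Fix $t>\Phi^{-1}(1-\epsilon)$ and put $L=D\mathsf C+t\sqrt{D\mathsf V}$. Write $V_\lambda=\int v_{\lambda_*}\,d\lambda$. Choose $\epsilon'<\epsilon$ and an open neighborhood $\mathcal U$ of $\lambda_*$ on which

$$V_\lambda\ge\mathsf V/2,\qquad 1-\Phi\bigl(t\sqrt{\mathsf V/V_\lambda}\bigr)\le\epsilon'.$$

Suppose first that the empirical law of $(x_1,\dots,x_D)$ lies in $\mathcal U$. By the Berry–Esseen theorem, $\{P_x>e^Lq_*^{\otimes D}\}$ has $P_x$-probability at most $\epsilon'+O(D^{-1/2})$, uniformly in $x$.

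On the compact complement of $\mathcal U$, mutual information is at most $\mathsf C-2\zeta$ for some $\zeta>0$. This complement is therefore covered by finitely many open sets

$$\Bigl\{\lambda:\int e_{\lambda_j}\,d\lambda<\mathsf C-\zeta\Bigr\},\qquad j=1,\dots,J.$$

If the empirical law lies in the $j$th set, Chebyshev's inequality gives probability $O(1/D)$ to $\{P_x>e^Lq_{\lambda_j}^{\otimes D}\}$. Hence $e^L(q_*^{\otimes D}+\sum_jq_{\lambda_j}^{\otimes D})$ is an $\epsilon$-envelope for large $D$, and $K(\epsilon)\le(J+1)e^L$.

*Step 3 (second-order lower bound).* Now take $t<\Phi^{-1}(1-\epsilon)$ in the definition of $L$, and let $S_x=\{P_x>e^Lq_*^{\otimes D}\}$. Every $\epsilon$-envelope satisfies $\int_{S_x}P_x\le\epsilon+\int_{S_x}w$.

Average this inequality over $x\sim\lambda_*^{\otimes D}$. For each $y$, Markov's inequality gives $\mathbb P(y\in S_x)\le e^{-L}$. The central limit theorem then yields

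$$1-\Phi(t)+o(1)\le\epsilon+e^{-L}K(\epsilon).$$

Steps 2 and 3 show that

$$\log K(\epsilon)=D\mathsf C+\sqrt{D\mathsf V}\,\Phi^{-1}(1-\epsilon)+o(\sqrt D).$$

For fixed small $\eta$, Theorem 1 places $\log m_{\rm val}(\epsilon)$ between $\log K(\epsilon+\eta)-O(1)$ and $\log K(\epsilon-\eta)+O(\log D)$. Let $D\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Two lemmas for the rank lower bound

For all remaining lower bounds, restrict each agent's drift to two antipodal points and integrate out the orthogonal successor coordinates. This does not increase rank or error, and it preserves nonnegativity. We may therefore take $d_S=1$ and $x=\sqrt\beta\,\xi$ with $\xi\in\{\pm1\}^D$. Let $\Gamma$ be the standard Gaussian law on $\mathbb R^D$, and let $g\sim\Gamma$.

**Lemma 1 (From degree to rank).** *Let $\Psi:\mathbb R^D\to[-1,1]$ be Borel and permutation invariant, and put $\Psi_y(\xi)=\Psi(\xi\circ y)$. Let $\omega$ be a vector of independent signs with mean $\vartheta\in(0,1)$, independent of $g$. Suppose that, for some $\eta\in(0,1)$:*

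(i) *$|\mathbb E[f\Psi_y]|\le\eta\|f\|_1$ for all $y\in(0,\infty)^D$ and all $f$ of degree less than $k$;*

(ii) *$\mathbb E\Psi(\sqrt\beta\,\omega+g)\ge\epsilon+4\eta$.*

*Then, for $p\ge2$ and $1\le k\le D/(12p)$,*

$$m_{\rm spec}(\epsilon)^{1/2+1/p}\Bigl[2\Bigl(\frac{pk}D\Bigr)^{k/2}+\vartheta^{D/(12p)}\Bigr]\ge\frac{\eta^2}2e^{-A^2/2}. \tag{7}$$

*Proof. Step 1 (removing low degrees).* By (i) and the Hahn–Banach theorem, some function $e_y$ with $|e_y|\le\eta$ has the same Fourier coefficients as $\Psi_y$ below degree $k$. Choose the one of least $L^2$ norm. This choice is unique and is a semialgebraic function of $\Psi_y$. It is therefore Borel in $y$ and commutes with permutations.

For $y\in(0,\infty)^D$, define

$$F_0(\xi\circ y)=\frac{\Psi_y(\xi)-e_y(\xi)}{1+\eta}.$$

This defines $F_0$ almost everywhere, with $|F_0|\le1$ and $|F_0-\Psi|\le2\eta$.

Expanding in the coordinate signs gives $F_0=\sum_{|S|\ge k}F_S$, where $F_S(\xi\circ y)=\chi_S(\xi)F_S(y)$. The $F_S$ are orthogonal in $L^2(\Gamma)$, and their norms depend only on $|S|$. Thus, for $|S|=j$,

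$$\|F_S\|_2^2\le\binom Dj^{-1}\le(j/D)^j.$$

Put

$$F(\xi,y)=\mathbb E_\omega F_0(\omega\circ\xi\circ y)=\sum_{|S|\ge k}\vartheta^{|S|}\chi_S(\xi)F_S(y).$$

Then $|F|\le1$, and (ii) gives

$$\mathbb EF(\xi,\sqrt\beta\,\xi+g)\ge\epsilon+2\eta. \tag{8}$$

*Step 2 (an operator bound).* Define $Tv(\xi)=\int vF(\xi,\cdot)\,d\Gamma$, and let $\|v\|_{L^2(\Gamma)}\le1$. By Bessel's inequality and (1), the degree-$j$ part of $Tv$ has $L^p$ norm at most $(pj/D)^{j/2}$. Up to $j_0=D/(12p)$, consecutive bounds have ratio at most $\sqrt{e/12}<1/2$.

The part of degree above $j_0$ is pointwise at most $\vartheta^{j_0}$, by Cauchy–Schwarz and orthogonality of the $F_S$. Hence $\|T\|_{2\to p}$ is at most the bracket in (7).

*Step 3 (change of density).* Take a factorization satisfying (3). Let $\mathcal W\subset L^1(\Gamma)$ be the span of the functions $\mu_\ell/P_0$, and let $m$ be its dimension. Lewis's theorem [24] supplies a basis $v_1,\dots,v_m$ such that, with $W=(\sum_jv_j^2)^{1/2}$ and $0/0=0$,

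$$\int\frac{v_jv_l}W\,d\Gamma=\mathbf 1_{\{j=l\}}.$$

In particular, $\int W\,d\Gamma=m$. Put $\theta=(v_j/W)_j$, so that $|\theta|\le1$. The coefficient vector of any $v\in\mathcal W$ is $\int v\theta\,d\Gamma$. Consequently $|v|\le W\|v\|_1$ pointwise.

Set $\zeta=\eta^2e^{-A^2}$, $G=\{W\le m/\zeta\}$, and $b(\xi)=(T(\mathbf 1_Gv_j)(\xi))_j$. For every $v\in\mathcal W$, Hölder's inequality gives

$$|T(\mathbf 1_Gv)(\xi)|=\Bigl|\int v\,\langle\theta,b(\xi)\rangle\,d\Gamma\Bigr|\le\|v\|_1\Bigl(\int W|\langle\theta,b(\xi)\rangle|^p\,d\Gamma\Bigr)^{1/p}.$$

For a fixed vector $c$ with $|c|\le1$, the Lewis identity gives $\|\mathbf 1_G\sum_jc_jv_j\|_2^2\le m/\zeta$. Therefore $\|\langle c,b\rangle\|_p\le\|T\|_{2\to p}\sqrt{m/\zeta}$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E_\xi\sup_{v\in\mathcal W,\ \|v\|_1\le1}|T(\mathbf 1_Gv)(\xi)|\le m^{1/p}\,\|T\|_{2\to p}\sqrt{m/\zeta}. \tag{9}$$

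*Step 4 (comparison).* We have $\Gamma(G^c)\le\zeta$ and $\|P_x/P_0\|_{L^2(\Gamma)}=e^{A^2/2}$. Thus $\int_{G^c}P_x\le\eta$.

For each $\xi$, choose $v_\xi\in\mathcal W$ within $\epsilon$ of $P_x/P_0$ in $L^1(\Gamma)$. Then $\|v_\xi\|_1\le2$, and (8) implies $\mathbb E_\xi T(\mathbf 1_Gv_\xi)(\xi)\ge\eta$. Comparing with (9) proves (7). ∎

For the next lemma and the upper bounds, put $H(t)=t\log t-t+1$ and

$$\pi_j(r)=e^{-r^2/4}\Bigl(\frac{er^2}{2j}\Bigr)^{j/2}=\exp\Bigl(-\frac{r^2}4H\bigl(2j/r^2\bigr)\Bigr),\qquad \pi_0(r)=e^{-r^2/4}.$$

Suppose that an entire Banach-valued function $\sum_jU_j\zeta^j$ has norm at most $e^{|\zeta|^2/4}$. Cauchy's estimate at radius $\sqrt{2j}$ then gives $e^{-r^2/4}\|U_j\|r^j\le\pi_j(r)$.

**Lemma 2 (Localization of low-degree polynomials).** *For each $\delta\in(0,1/2)$ there are $c,c',b_0>0$ with the following property. Let $b\ge b_0$, and let $w\in\mathbb R^D$ be a unit vector with $b^2\sum_jw_j^4\le c'$. Every $f$ of degree at most $(1-2\delta)b^2/2$ satisfies*

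$$\bigl|\mathbb E\bigl[f(\xi)\,e^{-(\langle w,\xi\rangle-b)^2/2}\bigr]\bigr|\le e^{-cb^2}\|f\|_1.$$

*Proof.* Normalize $\|f\|_1=1$. Put $Z=\langle w,\xi\rangle$, $n=(1-2\delta)b^2/2$, and $J=(1-\delta)b^2/2$. Define

$$U(\zeta)=e^{\zeta^2/4}\,\mathbb E\bigl[fe^{-(Z-\zeta)^2/2}\bigr]=\sum_jU_j\zeta^j.$$

We must bound $e^{-b^2/4}|U(b)|$.

*Step 1 (low coefficients).* Since $|U(\zeta)|\le e^{|\zeta|^2/4}$ and $H$ decreases on $[0,1]$,

$$e^{-b^2/4}\sum_{j\le J}|U_j|b^j\le(J+1)\,e^{-b^2H(1-\delta)/4}.$$

*Step 2 (the characteristic function).* There is an absolute constant $c_0$ such that, for $z\in\mathbb C$ and $\tau\in(0,1]$,

$$\bigl(|\cos z|^2+\tau|\sin z|^2\bigr)|e^{z^2}|\le e^{\tau|z|^2+c_0|z|^4}.$$

For $|z|\le1$ this follows by Taylor expansion. For $|z|\ge1$ the left side is at most $e^{2|z|+|z|^2}\le e^{3|z|^4}$.

Let $M(t)=e^{t^2/2}\,\mathbb E[fe^{itZ}]$ for complex $t$. Expand

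$$e^{itZ}=\prod_j\bigl(\cos(tw_j)+i\xi_j\sin(tw_j)\bigr).$$

Cauchy–Schwarz with weights $\tau^{|S|}$, together with (1), gives

$$|M(t)|^2\le e^{2n}\tau^{-n}\exp\Bigl(\tau|t|^2+c_0|t|^4\sum_jw_j^4\Bigr).$$

Choose $R=e^{24/\delta}$, $\tau=R^{-2}$, and $c'=R^{-4}/c_0$. Then

$$|M(t)|\le R^ne^{11b^2}\qquad(|t|\le2Rb).$$

Also, $\mathbb Ee^{vZ}\le e^{v^2/2}$ for real $v$. Cauchy–Schwarz therefore gives the second bound $|M(t)|\le e^{n+|t|^2/2}$ for every complex $t$.

*Step 3 (high coefficients).* A Gaussian integration shows that

$$U(\zeta)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-t^2}M(t-i\zeta/2)\,dt.$$

Let $|\zeta|=Rb$. For $|t|\le3Rb/2$, use the first bound of Step 2. For larger $|t|$ we have $|t-i\zeta/2|\le4|t|/3$, so the second bound makes the integrand at most $e^{n-t^2/9}$. It follows that $|U(\zeta)|\le3R^ne^{11b^2}$. By Cauchy's estimate,

$$\sum_{j>J}|U_j|b^j\le6R^{n-J}e^{11b^2}=6e^{-b^2}.$$

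Together with Step 1, this proves the lemma. ∎

## Appendix D: Proof of Theorem 3 (spectral dimension)

*Step 1 (upper bounds).* Write $x=re$ with $|e|=1$. For a univariate polynomial $g$, rotation invariance gives

$$\|P_x-g(\langle e,\cdot\rangle)P_0\|_1=\int|\varphi(z-r)-g(z)\varphi(z)|\,dz.$$

The products of $P_0$ with polynomials of degree at most $k$ form a space of dimension $\binom{d+k}k$. Thus $\mathcal E_k(A)\le\epsilon$ implies $m_{\rm spec}(\epsilon)\le\binom{d+k}k$. This is the upper bound in (b).

The entire $L^1(dz)$-valued function

$$\zeta\mapsto e^{\zeta^2/4}\varphi(z-\zeta)=\varphi(z)e^{\zeta z-\zeta^2/4}$$

has norm $e^{|\zeta|^2/4}$. Its $j$th coefficient is $\varphi$ times a polynomial of degree $j$. Since $\pi_j(r)$ increases for $r^2\le2j$, truncating the series gives

$$\mathcal E_k(A)\le\sum_{j>k}\pi_j(A)\qquad(k\ge A^2/2). \tag{10}$$

For fixed $\delta>0$ and $k=\lceil(1+\delta)A^2/2\rceil$, this sum tends to zero as $A\to\infty$. Use $\binom{d+k}k\le(e(d+k)/k)^k$ and then let $\delta\to0$. We obtain

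$$\limsup_{D\to\infty}\frac{\log m_{\rm spec}(\epsilon)}D\le\frac\beta2\log\Bigl(e\Bigl(1+\frac{2d_S}\beta\Bigr)\Bigr),$$

which is the upper bound in (a).

*Step 2 (lower bound in (a)).* Fix $\delta\in(0,1/4)$ and $p\ge2$. Put

$$\vartheta=1-\delta,\qquad \eta=\frac{1-\epsilon}5,\qquad \varkappa=(1-2\delta)^3\frac\beta2,\qquad k=\lfloor\varkappa D\rfloor.$$

Set $\Psi(0)=0$, and otherwise define

$$\psi(z)=\int_{(1-2\delta)A}^{A}\varphi(z-b)\,db,\qquad
\Psi(y)=\psi\Bigl(\frac{\sum_jy_j}{|y|}\Bigr)\,\mathbf 1\Bigl\{\sum_jy_j^4\le\frac{4|y|^4}D\Bigr\}.$$

When the indicator equals one, $w=y/|y|$ satisfies $b^2\sum_jw_j^4\le4\beta$ throughout the integral. If $4\beta\le c'$, Lemma 2 gives, for large $D$ and $\deg f<k$,

$$|\mathbb E[f\Psi_y]|\le Ae^{-c(1-2\delta)^2A^2}\|f\|_1\le\eta\|f\|_1.$$

This verifies condition (i) of Lemma 1.

Now take $y=\sqrt\beta\,\omega+g$. Its coordinates have second moment $1+\beta$ and fourth moment at most $3(1+\beta)^2$. By the law of large numbers, the indicator tends to one and

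$$\frac{\sum_jy_j}{A|y|}\to\frac{1-\delta}{\sqrt{1+\beta}}$$

in probability. For small $\beta$ the limit lies in $(1-2\delta,1)$. Hence $\mathbb E\Psi(y)\to1$, which verifies (ii).

For sufficiently small $\beta$, depending only on $\delta$ and $p$, we have $\varkappa<1/(12p)$ and

$$\frac\varkappa2\log\frac1{p\varkappa}<\frac{\log(1/\vartheta)}{12p}.$$

The first term in the bracket of (7) then dominates, so

$$\Bigl(1+\frac2p\Bigr)\liminf_{D\to\infty}\frac{\log m_{\rm spec}(\epsilon)}D\ge\varkappa\log\frac1{p\varkappa}-\beta.$$

Neither this bound nor the restriction on $\beta$ depends on $\epsilon$. Divide by $\frac\beta2\log\frac1\beta$ and let $\beta\to0$. Then let $\delta\to0$ and $p\to\infty$. This proves (a).

*Step 3 (lower bound in (b)).* Let $Z$ be standard normal. Since $\epsilon<\mathcal E_{k-1}(A)$, duality provides $r\in(0,A]$ and $|\psi|\le1$ such that $\mathbb E\psi(r+Z)>\epsilon$ and $\psi$ is orthogonal under $\varphi$ to all polynomials of degree less than $k$. An Ornstein–Uhlenbeck operator close to the identity makes $\psi$ continuous and preserves these properties. By restricting the drift range, we may assume $A=r$.

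Define

$$\Psi(y)=\psi\Bigl(\frac{\sum_jy_j}{|y|}\Bigr)\,\mathbf 1\bigl\{\max_j|y_j|\le D^{-1/4}|y|\bigr\},\qquad \Psi(0)=0.$$

Consider any sequence of unit vectors $w$ with $\max_j|w_j|\to0$. Let $W_j$ be the squared norm of the degree-$j$ part of $\psi(\langle w,\xi\rangle)$. For $t\in(0,1)$, let $\xi,\xi'$ be coordinatewise $t$-correlated signs, and let $Z,Z'$ be $t$-correlated standard normals. The bivariate central limit theorem gives

$$\sum_jt^jW_j=\mathbb E\bigl[\psi(\langle w,\xi\rangle)\psi(\langle w,\xi'\rangle)\bigr]\to\mathbb E[\psi(Z)\psi(Z')]\le t^k.$$

The last inequality follows from the Hermite expansion of $\psi$. Thus $\limsup\sum_{j<k}W_j\le t$ for every $t$, and $\sum_{j<k}W_j\to0$. The sequence was arbitrary, so the convergence is uniform over the vectors admitted by the indicator. With (1), condition (i) holds for any fixed $\eta>0$ and all large $D$.

For $y=\sqrt\beta\,\omega+g$, the indicator tends to one and $\sum_jy_j/|y|$ converges in law to $\vartheta A+Z$. Condition (ii) therefore holds when $\vartheta$ is close to one, $\eta$ is small, and $D$ is large. Now (7) gives

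$$m_{\rm spec}(\epsilon)\ge c\,D^{k/(1+2/p)}$$

with $c>0$ independent of $D$. Since $p$ is arbitrary, (b) follows. ∎

## Appendix E: Proof of Proposition 1 (latent dimension)

Use the reduction of Appendix C, take $\xi$ uniform, and replace $y$ by its sign vector $\zeta$. Both marginals of $(\xi,\zeta)$ are uniform. The products $\xi_j\zeta_j$ are independent with mean $\tau=2\Phi(\sqrt\beta)-1\ge\sqrt\beta/2$.

Put $\eta=(1-\epsilon)/3$ and assume $D\beta\ge128/\eta$. By Chebyshev's inequality, the event $E=\{\langle\xi,\zeta\rangle\ge\tau D/2\}$ has probability at least $1-\eta$.

A nonnegative factorization yields a sum of $m$ product measures within $\epsilon$ of this joint law in $L^1$. Its total mass is at most $2$, and its $\xi$-marginal has density at most $2$ relative to the uniform law. Delete the values of $\zeta$ at which its other marginal has density above $2/\eta$. These values have uniform measure at most $\eta$. The remaining measure gives $E$ mass at least $1-2\eta-\epsilon=\eta$.

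Components of mass below $\eta/(2m)$ contribute at most $\eta/2$ in total. Hence some larger component, after normalization, gives $E$ probability at least $\eta/4$. Its marginal densities $u$ and $v$ are bounded by $N=4m/\eta^2$.

For $f$ of degree two with $\|f\|_2=1$, Hölder's inequality and (1) with $p=\log N$ give

$$|\mathbb E[uf]|\le N^{1/p}(p-1)\le e\log N.$$

The same holds for $v$. Computing the second moment of $\langle\xi,\zeta\rangle$ under this component gives

$$\frac{\eta\beta D^2}{64}\le D+2\sum_{|S|=2}\hat u(S)\hat v(S)\le D+2e^2\log^2N.$$

Thus $\log(4m/\eta^2)\ge D\sqrt{\eta\beta}/(16e)$. Since $D\sqrt\beta\ge D\beta\ge1/c$, a sufficiently small $c$ absorbs the term $\log(4/\eta^2)$. ∎
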